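\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\op}[1]{\lVert #1\rVert_{2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

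\title{\bfseries Smoothed Robustness of Trace-Bounded Semidefinite Programs
along Segments of Right-Hand Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the solution $X(s)$ of a semidefinite program (SDP) of order $n$
moves when the right-hand side runs along a segment, $s\in[0,1]$. The variable
has trace at most one. The cost has spectral norm at most one and then receives
Gaussian noise of size $\sigma$. The constraint map is arbitrary and is never
perturbed.

If both ends of the segment are feasible, then almost surely the solution is
unique at every interior point, and
$\E\int_0^1s(1-s)\fro{\dot X(s)}^2\,ds=O(n+\sqrt n/\sigma)$. No constraint
qualification or condition number is involved. The same bound holds for the
central points of any convex barrier fixed in advance, including the perturbed
$q$-Tsallis barriers, when the ends are strictly feasible and the barrier weight
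is small enough. The exponent $2$ and the order $1/\sigma$ are optimal.

We then prove a semidefinite counterpart of the smoothed shadow bounds for the
simplex method. Suppose that there are $m$ normalised constraints, one of which
fixes the trace, and that the right-hand side also receives Laplace noise of size
$\tau\le1$. Count the points of $(\delta,1-\delta)$ at which strict
complementarity or nondegeneracy fails, counting zero if an end becomes
infeasible. The expected count is
$O\bigl(mn^2\tau^{-1}\sqrt{(1+1/\sigma)\log(1/\delta)}\bigr)$, and between these
points the solution is analytic and of constant rank. Without noise, the count can
be exponential.
\end{abstract}

\noindent\textbf{AMS subject classifications:} 90C22, 90C31, 90C51, 68Q87

\section{Introduction}\label{sec:intro}

Semidefinite programs are often solved with data that have been measured or
estimated, so it matters how their solutions depend on those data. We write the
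primal problem as
\begin{equation}\label{eq:primal}
\min\ \inner CX\quad\text{s.t.}\quad \A(X)=b,\quad X\succeq0,
\end{equation}
and the dual as
\begin{equation}\label{eq:dual}
\max\ b^\top y\quad\text{s.t.}\quad \A^*(y)+S=C,\quad S\succeq0,
\end{equation}
where the matrices are symmetric of order $n$ and
$\A(X)=(\inner{A_i}X)_{i=1}^m$. An interior-point method adds a barrier term
$\mu\phi(X)$ to the primal objective and follows the minimiser, called the central
point, as $\mu$ decreases to zero.

\subsection{Motivation}

Monteiro and da Silva \cite{MS} proposed the barriers
\[
\phi_{q,\eta}(X)=-\log\det X+\frac{\eta}{q-1}\bigl[\tr X^{1-q}-n\bigr],
\qquad q>1,\ \eta\ge0,
\]
in order to make central points less sensitive to $b$. Their bound
\cite[Thm.~6.1]{MS} has a constant that depends on $\A$ and on the smallest
eigenvalue of the central point, so it gives no uniform control as $\mu\to0$.
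In the worst case there is none. The limit of the central path can be
discontinuous in $b$ \cite{SZ}, and even a linear program can change its optimal
basis exponentially often along one segment of right-hand sides \cite{Murty}.
At equal accuracy, the Tsallis term can also make the worst-case sensitivity
larger (Proposition~\ref{prop:sharp}(iii)).

We show that robustness can instead be obtained from a small random change of the
cost. It then holds for every barrier, down to $\mu=0$, and along a whole segment
of right-hand sides. The last property does not follow from the good behaviour of
a typical instance, because a segment can meet degenerate instances even after it
has been perturbed.

\subsection{The perturbed parametric problem}

Let $K=\{X\succeq0:\tr X\le1\}$ and $b(s)=(1-s)b^0+sb^1$. We consider
\begin{equation}\label{eq:model}
\boxed{\;\min\ \inner{\bar C+\sigma G}{X}+\varphi(X)
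\quad\text{s.t.}\quad \A(X)=b(s),\quad X\in K\;}
\end{equation}
where $\sigma>0$, $G$ is a standard Gaussian symmetric matrix, and $\varphi$ is a
closed proper convex function that does not depend on $G$. The same $G$ is used for
all $s$. If the equations imply the trace bound, then $\varphi=0$ gives the
SDP~\eqref{eq:primal} and $\varphi=\mu\phi$ gives its central point.

\subsection{Contributions}

\paragraph{(C1) Robustness.}
Suppose that \eqref{eq:model} has finite value at $s=0$ and $s=1$.
Theorem~\ref{thm:energy} shows that the minimiser is almost surely unique for all
$s\in(0,1)$, and bounds the expected energy
$\E\int_0^1s(1-s)\fro{\dot X}^2ds$. For $\varphi=0$ and $\op{\bar C}\le1$ the bound
is at most
\[
4n+3+4\sqrt{2n}/\sigma ,
\]
whatever $\A$, $m$, $b^0$ and $b^1$ are. A barrier that is finite at a feasible
point of each end adds a term proportional to $\mu$.

\paragraph{(C2) Breakpoints.}
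For the SDP itself, with normalised data, a trace equation and additional Laplace
noise in $b$, Theorem~\ref{thm:count} bounds the expected number of degenerate
points on $(\delta,1-\delta)$ by a polynomial in $n$, $m$, the inverse noise levels
and $\log(1/\delta)$. The count is taken on the event that both ends remain
feasible. The solution path there consists of polynomially many analytic arcs of
constant rank, in expectation.

\paragraph{(C3) Sharpness.}
On a family of order five, the energy is of order at least $1/\sigma$ with
probability bounded below, and no exponent above $2$ admits a bound independent of
$\A$. On one member of the family, the lower bound $1/\sigma$ holds for every
feasible path of accuracy $\sigma/100$. No barrier can therefore improve the order
at that accuracy (Proposition~\ref{prop:sharp}).

\section{Related work}\label{sec:related}

\paragraph{Sensitivity of central paths.}
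Nunez and Freund \cite{NF} bound the change of a central point in terms of a
condition number and of $\mu$. Sturm and Zhang \cite{SZ} show that, under Slater
conditions and strict complementarity, its derivative in $b$ stays bounded as
$\mu\to0$, but not uniformly in $b$. Theorem~\ref{thm:energy} bounds this
derivative in mean square without either a condition number or strict
complementarity.

\paragraph{Genericity and parametric SDP.}
Alizadeh, Haeberly and Overton \cite{AHO} proved that strict complementarity and
nondegeneracy are generic. Ding and Udell \cite{DU} study related properties for
structured problems. Mohammad-Nezhad and Terlaky \cite{MT} describe a parametric
SDP through intervals of constant rank and transition points. There are finitely
many transition points \cite{HMTT}, and Bellon et al.\ \cite{BHKM} classify the
local behaviour of solution trajectories. We know of no earlier polynomial bound
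on the number of transition points for a general constraint map.

\paragraph{Smoothed analysis.}
Spielman and Teng \cite{ST} proved that a linear program with perturbed
constraints has polynomially many breakpoints, in expectation, along a segment of
objectives. This shadow bound was improved in \cite{DH,HLZ}, and Bach and Huiberts
\cite{BH} reached the noise dependence $\sigma^{-1/2}$. The closest models to ours
are those of Kelner and Spielman \cite{KS} and of Bach, Black, Huiberts and Kafer
\cite{BBHK}, who keep the constraint matrix fixed. From this literature we take the
idea that a log-Lipschitz density keeps a basic variable away from zero. Those
arguments concern polyhedra, on whose cells the Jacobian is constant. In an SDP the
Jacobian varies and can vanish inside a cell. Smoothed analysis of SDP has treated
other questions, such as low-rank factorisations \cite{PJB} and exact feasibility
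\cite{Almost}.

\paragraph{Monotone maps and Gaussian calculus.}
The proof of Theorem~\ref{thm:energy} uses the classical fact that the $2\times2$
minors of a Hessian are divergences. Alberti and Ambrosio \cite{AA} study the minors
of monotone maps, and a related Gaussian identity is the second-order Stein formula
of Bellec and Zhang \cite{BZ}. We apply this mechanism to the minors that pair the
right-hand side with the cost.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\Sym$ for the real symmetric matrices of order $n$ with a fixed
block-diagonal pattern, $\Sym_+$ for the positive semidefinite ones, and $d$ for
the largest order of a block. Thus $d=n$ is the usual SDP and $d=1$ is linear
programming. All data and variables lie in $\Sym$. The inner product is
$\inner XY=\tr XY$, and $G$ is the standard Gaussian vector of this Euclidean
space. The positive and negative parts of $W$ are $W_+$ and $W_-=W_+-W$. A dot
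denotes $d/ds$.

\subsection{Gaussian width and polynomials}

Put $h(g)=\max_{X\in K}\inner{-g}X\ge0$ and $w=\E h(G)$.

\begin{lemma}[Gaussian width]\label{lem:width}
We have $w\le\sqrt{2n}$, and $w\le\sqrt{2\log(n+1)}$ if $d=1$. Moreover
$\E h(G)^2\le w^2+1$, and $\E[h(G)\inner GY]\le0$ for all $Y\in\Sym_+$.
\end{lemma}

\begin{proof}
The variable $h(G)$ is the maximum of $-x^\top Gx$ over the unit sphere together
with the origin. On that set $\fro{xx^\top-yy^\top}^2\le2|x-y|^2$, so the
Sudakov--Fernique inequality gives $w\le\sqrt{2n}$. If $d=1$, then $h(G)$ is a
maximum of $n+1$ centred Gaussians of variance at most one. As $h$ is
$1$-Lipschitz, its variance is at most one by the Gaussian Poincar\'e inequality
(see \cite{BLM} for these three facts). Finally, $\nabla h\in-K$ almost everywhere,
so $\E[h(G)\inner GY]=\E\inner{\nabla h(G)}Y\le0$.
\end{proof}

\begin{lemma}[Value of a polynomial at an endpoint]\label{lem:laguerre}
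If $P$ is a real polynomial of degree less than $d$ and $\ell>0$, then
$|P(0)|\le2d\ell\int_0^\infty|P(t)|e^{-\ell t}\,dt$.
\end{lemma}

\begin{proof}
The Laguerre polynomials $L_j$ are orthonormal for $e^{-x}dx$ on $[0,\infty)$,
where they satisfy $L_j(0)=1$ and $|L_j(x)|\le e^{x/2}$ \cite{Szego}. Hence
$P(0)=2\ell\int_0^\infty P(t)\sum_{j<d}L_j(2\ell t)\,e^{-2\ell t}dt$, and the bound
follows.
\end{proof}

\subsection{Spectral functions and matrix calculus}

Let $W=Q\diag(\lambda)Q^\top$, where $Q$ is orthogonal and block-diagonal with
columns $v_j$. The matrices $E_{jj}=v_jv_j^\top$ and
$E_{jk}=E_{kj}=(v_jv_k^\top+v_kv_j^\top)/\sqrt2$, for $j<k$ in the same block, form
an orthonormal basis of $\Sym$.

\begin{lemma}[Daleckii--Krein, see \cite{Bhatia}]\label{lem:DK}
Near a nonsingular $W$, the map $W\mapsto W_+$ is analytic. Its differential
multiplies $E_{jk}$ by
$\omega_{jk}=((\lambda_j)_+-(\lambda_k)_+)/(\lambda_j-\lambda_k)$. For equal
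eigenvalues this means $1$ if they are positive and $0$ if they are negative.
\end{lemma}

\begin{lemma}[Weyl, see \cite{AGZ}]\label{lem:weyl}
Up to a constant, Lebesgue measure on $\Sym$ is the image of
$|\mathcal V(\lambda)|\,d\lambda\,dQ$. Here $\lambda$ ranges over $\R^n$, $dQ$ is
Haar measure, and $\mathcal V(\lambda)$ is the product of $\lambda_j-\lambda_k$
over the pairs $j<k$ in the same block.
\end{lemma}

\section{Regular instances}\label{sec:regular}

A \emph{KKT triple} for $(b,C)$ is a triple $(X,y,S)$ that is feasible for
\eqref{eq:primal}--\eqref{eq:dual} and has $XS=0$.

\begin{definition}[Regular instance]\label{def:regular}
The instance $(b,C)$ is \emph{regular} if it has a KKT triple with $X+S\succ0$ such
that, for $z\in\R^m$ and $H\in\Sym$,
\begin{equation}\label{eq:nondeg}
\A^*(z)X=0\ \Longrightarrow\ z=0,\qquad\qquad
\A(H)=0,\ HS=0\ \Longrightarrow\ H=0 .
\end{equation}
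\end{definition}

These are the conditions of strict complementarity and of primal and dual
nondegeneracy in \cite{AHO}. We express them through the normal map
\cite{Robinson}
\[
\Phi\colon\Sym\times\R^m\to\R^m\times\Sym,\qquad
\Phi(W,y)=\bigl(\A(W_+),\ \A^*(y)+W_-\bigr).
\]
It is Lipschitz, and the KKT triples for $(b,C)$ are exactly the triples
$(W_+,y,W_-)$ with $\Phi(W,y)=(b,C)$. Where $W$ is nonsingular, $\Phi$ is analytic,
and
\begin{equation}\label{eq:columns}
D\Phi[E_{jk},0]=\bigl(\omega_{jk}\A(E_{jk}),\,(\omega_{jk}-1)E_{jk}\bigr),
\qquad D\Phi[0,z]=(0,\A^*(z)).
\end{equation}
The following facts are standard.

\begin{proposition}[Regularity and the normal map]\label{prop:normal}
Let $W$ be nonsingular. Then $D\Phi(W,y)$ is invertible if and only if
$X=W_+$ and $S=W_-$ satisfy \eqref{eq:nondeg}, and this condition depends only on
$W_+$. A regular instance has a unique KKT triple. Near such an instance the triple
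is analytic in the data, and $\rank X$ is constant.
\end{proposition}

\begin{proof}
Let $\Omega$ be the differential of $W\mapsto W_+$. If $D\Phi[H,z]=0$, then
$\A(\Omega H)=0$ and $\A^*(z)=H-\Omega H$, so $\inner{\Omega H}{H-\Omega H}=0$.
Thus $H$ has no component along those $E_{jk}$ with $0<\omega_{jk}<1$. The kernel of
$D\Phi$ therefore consists of the pairs $(H_1+H_2,z)$ where $H_1$ is supported on
the range of $X$, $H_2$ is supported on $\ker X$, $\A(H_1)=0$ and $\A^*(z)=H_2$.
This proves the first claim. The rest follows from the inverse function theorem,
because the KKT triples of an instance form a convex set.
\end{proof}

\section{Robustness theorem}\label{sec:energy}

Write $f(X)=\inner{\bar C}X+\varphi(X)$ and
\[
B(\Delta)=3+2w^2+\frac{w\Delta}{\sigma}
\ \le\ 4n+3+\frac{\sqrt{2n}\,\Delta}{\sigma}.
\]

\begin{theorem}[Energy of the solution path]\label{thm:energy}
Let $\A$ be any linear map. Suppose that $X^0,X^1\in K$ satisfy $\A(X^0)=b^0$,
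$\A(X^1)=b^1$ and
\[
f(X^0)+f(X^1)-2\min_Kf\le\Delta<\infty .
\]
Then almost surely \eqref{eq:model} has a unique minimiser $X(s)$ for every
$s\in(0,1)$, and $s\mapsto X(s)$ is locally absolutely continuous. Its energy
$\mathcal I=\int_0^1s(1-s)\fro{\dot X(s)}^2\,ds$ satisfies
\begin{equation}\label{eq:energy}
\E\,\mathcal I\le B(\Delta).
\end{equation}
\end{theorem}

\begin{remark}[Exact solutions and central points]\label{rem:barrier}
Let $\op{\bar C}\le1$. For $\varphi=0$ one can take $\Delta=4$, and only
feasibility of the two ends is needed. For $\varphi=\mu\phi$ and $X^0,X^1\succ0$
one can take $\Delta=5$ as soon as
$\mu\,[\phi(X^0)+\phi(X^1)-2\min_K\phi]\le1$. This covers $\phi_{q,\eta}$ for all
$q>1$ and $\eta\ge0$. Self-concordance plays no part.
\end{remark}

\begin{remark}[Price of the perturbation]
Let $X^*$ minimise \eqref{eq:model} with $\sigma=0$ at a given $s$. Then
$f(X(s))-f(X^*)\le\sigma\inner G{X^*}+\sigma h(G)$, which has mean $\sigma w$.
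Taking $\sigma=\eps/w$ gives feasible solutions with expected error at most $\eps$
and expected energy $O(n+n\Delta/\eps)$.
\end{remark}

\begin{corollary}[Length and H\"older continuity]\label{cor:holder}
Under the hypotheses of Theorem~\ref{thm:energy}, almost surely, for all
$0<s<s'<1$,
\[
\fro{X(s')-X(s)}\le\int_s^{s'}\fro{\dot X}
\le\Bigl(\mathcal I\,\log\frac{s'(1-s)}{s(1-s')}\Bigr)^{1/2}.
\]
For $0<\delta<1/2$, the expected length of the path over $(\delta,1-\delta)$ is at
most $\sqrt{2B(\Delta)\log(1/\delta)}$.
\end{corollary}

\begin{proof}
Apply the Cauchy--Schwarz inequality with the weight $s(1-s)$, and then Jensen's
inequality.
\end{proof}

The next corollary bounds the kind of average sensitivity that is measured in the
experiments of~\cite{MS}.

\begin{corollary}[Mean-square sensitivity]\label{cor:point}
Suppose that every $b\in\bar b+[-2\rho,2\rho]^m$ equals $\A(X)$ for some $X\in K$
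with $f(X)-\min_Kf\le\Delta/2$. Let $b$ be uniform on $\bar b+[-\rho,\rho]^m$ and
independent of $G$. Then the minimiser with right-hand side $b$ satisfies
\[
\E\,\fro{\partial X/\partial b_i}^2\le\frac{2B(\Delta)}{3\rho^2},
\qquad i=1,\dots,m.
\]
\end{corollary}

\begin{proof}
Fix the other coordinates and apply Theorem~\ref{thm:energy} to the segment of
length $4\rho$ in direction $i$. Then $s$ is uniform on $[1/4,3/4]$, where
$s(1-s)\ge3/16$, and $\partial X/\partial b_i=\dot X/(4\rho)$.
\end{proof}

\subsection{Proof strategy}

Let $V(s,g)$ be the optimal value of \eqref{eq:model} when $G=g$. It is convex in
$s$ and concave in $g$, and $\nabla_gV=\sigma X$. If $V$ is smooth, Gaussian
integration by parts gives
\begin{equation}\label{eq:identity}
\E\fro{\partial_sX}^2+\frac1\sigma\,\E\bigl[V_{ss}\,(-\dv_gX)\bigr]
=\frac12\frac{d^2}{ds^2}\E\fro X^2-\frac1\sigma\,\E\bigl[V_{ss}\inner GX\bigr].
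\end{equation}
Both terms on the left are nonnegative, because $V$ curves in opposite directions in
$s$ and $g$. After integration against $s(1-s)$, the right side is controlled by
the values of $V$ and $X$ alone. The details are in
Section~\ref{app:energy}.

\section{Breakpoint theorem}\label{sec:count}

We now consider the SDP \eqref{eq:primal} under the normalisation
\begin{equation}\label{eq:norm}
A_1=I,\qquad \op{A_i}\le1\ \ (i\le m),\qquad \op{\bar C}\le1,\qquad
b^0\ne b^1,\qquad b^0_1,\,b^1_1\le1 .
\end{equation}
A problem with a trace bound takes this form after adding a slack variable and
scaling. Let $0<\tau\le1$. Let $\xi\in\R^m$ be independent of $G$, with independent
coordinates of density $e^{-|t|/\tau}/(2\tau)$. The perturbed instances are
\begin{equation}\label{eq:line}
\bigl(b(s)+\xi,\ \bar C+\sigma G\bigr),\qquad 0\le s\le1 .
\end{equation}
Call $s$ a \emph{breakpoint} if its instance is not regular. Let $\mathcal E$ be the
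event that the primal problems at $s=0$ and $s=1$ are feasible.

\begin{theorem}[Smoothed number of breakpoints]\label{thm:count}
Assume \eqref{eq:norm}, let $0<\delta<1/2$, and let $N$ be the number of
breakpoints of \eqref{eq:line} in $(\delta,1-\delta)$. With $r=\min\{m,n\}$,
\begin{equation}\label{eq:count}
\E[N\one_{\mathcal E}]\le\frac{4dm}{\tau}\sqrt{2r\,B(4)\log(1/\delta)}
=O\Bigl(\frac{mn^2}{\tau}\sqrt{(1+1/\sigma)\log(1/\delta)}\Bigr).
\end{equation}
On each interval without breakpoints, the primal and dual solutions are unique,
analytic in $s$ and of constant rank.
\end{theorem}

\begin{remark}[The feasibility event]
If $b^0$ and $b^1$ stay feasible under all changes of size at most $\rho$ in the
maximum norm, then $\mathbb P(\mathcal E)\ge1-me^{-\rho/\tau}$.
\end{remark}

\begin{remark}[The planar case]
For $d=1$ and $m=2$, breakpoints correspond to vertices of the lower convex hull of
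$n$ points with perturbed heights. For fixed $\tau$ and $\delta$ the bound is
$O(\sqrt{\log n}+(\log n)^{1/4}\sigma^{-1/2})$. This is the order found in
\cite{HLZ} for polygons whose points are perturbed in both coordinates.
\end{remark}

For linear programs, the second moment in Theorem~\ref{thm:energy} also controls
the largest speed on the path.

\begin{corollary}[Linear programs]\label{cor:LP}
In the setting of Theorem~\ref{thm:count}, let $d=1$ and $L\ge1$. The probability
that $\mathcal E$ occurs and $X$ is not $L$-Lipschitz on $(1/4,3/4)$ is at most
$108\,m\sqrt r\,B(4)/(\tau L)$.
\end{corollary}

\subsection{Proof strategy}

We first show that, almost surely, the rank of $X$ is not locally constant at any
breakpoint. Any other singularity met by a generic line would give the path
infinite energy. It then remains to count how often an eigenvalue of $X$ reaches
zero. In the coordinates of the normal map, the speed of an eigenvalue, multiplied
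by the Jacobian and by Weyl's factor, is a polynomial of degree less than $d$ in
that eigenvalue. By Lemma~\ref{lem:laguerre} the motion of the eigenvalue cannot
concentrate near zero. The count is therefore bounded by a multiple of the length
of the path. The details, and the proof of Corollary~\ref{cor:LP}, are in
Section~\ref{app:count}.

\section{Sharpness}\label{sec:sharp}

\subsection{A family of order five}

Let $X=\diag(Y,p_+,p_-,p_0)$ with $Y$ of order two. For $0<\gamma\le1/8$, minimise
$p_++p_-$ subject to $X\succeq0$ and
\begin{equation}\label{eq:example}
\tr X=1,\qquad \tr Y=\tfrac12,\qquad
p_+-p_-+4\gamma Y_{12}=\alpha(s):=\frac{2s-1}4 .
\end{equation}
These data satisfy \eqref{eq:norm} and are strictly feasible for all $s\in[0,1]$.
Write $Y=\frac14\left(\begin{smallmatrix}1+z&x\\x&1-z\end{smallmatrix}\right)$, where
$x^2+z^2\le1$.

\begin{proposition}[Lower bounds]\label{prop:sharp}
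Perturb the cost in \eqref{eq:example} by $\sigma G$, where $0<\sigma\le1$. Parts
(i) and (ii) hold on an event whose probability is a positive absolute constant.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item If $\gamma\le\sigma/8$, there are $s,s'\in[1/4,3/4]$ with
$|s-s'|=2\gamma^2/\sigma$ at which the optimal solutions satisfy
$\fro{X(s)-X(s')}^2\ge|s-s'|/(16\sigma)$.
\item If $\gamma=\sigma/8$, every absolutely continuous path $Z(s)$ of feasible
points within $\sigma/100$ of the optimal value has
$\int_{1/4}^{3/4}\fro{\dot Z}^2ds\ge1/(5\sigma)$.
\item Now remove the noise. Let $0<\eps\le1/8$, and choose $\mu$ so that the central
point of $\phi_{q,\eta}$ at $s=1/2$ has objective value $\eps$. Put
$\varrho(t)=t^{-2}+\eta q\,t^{-q-1}$. Then
\[
\max_{0<\gamma\le1/8}|\dot x(1/2)|=\tfrac12\sqrt{\varrho(\eps/2)/\varrho(1/4)} .
\]
As $\eps\to0$, this has order $\eps^{-1}$ for $\eta=0$, and order
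$\eps^{-(q+1)/2}$ for fixed $q$ and $\eta>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Eliminate $p_0$. Up to a constant, the perturbed objective is
$c_+p_++c_-p_-+a_1x+a_2z$, where $(c_+-1,c_--1,a_1,a_2)/\sigma$ has a fixed
nondegenerate Gaussian law. We use the event
\[
|c_\pm-1|\le\sigma/2,\qquad |a_1|<|a_2|\le\sigma/100 .
\]
On it $c_\pm\ge1/2$. Two feasible matrices with coordinates $x$ and $x'$ have
squared distance at least $(x-x')^2/8$.

(i) Minimising over $p_\pm$ and $z$ leaves
$k(x)+c_+(\alpha-\gamma x)_++c_-(\alpha-\gamma x)_-$, with the strictly convex
function $k(x)=a_1x-|a_2|\sqrt{1-x^2}$. The minimiser is $x=\alpha/\gamma$ whenever
$|\alpha|<\gamma$ and $|k'(\alpha/\gamma)|\le\gamma/2$. Now $k'$ vanishes at a point
$x^*$ with $|x^*|\le1/\sqrt2$, and $k''\le\sigma/20$ on $[-0.8,0.8]$. Since
$\gamma/(2\sigma)\le1/16$, the condition holds for
$|\alpha/\gamma-x^*|\le\gamma/(2\sigma)$. Across this range $x$ changes by
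$\gamma/\sigma$ and $s$ changes by $2\gamma^2/\sigma$, which proves the claim.

(ii) At $\alpha=\pm\gamma$, the point $x=\pm1$, $z=p_+=p_-=0$ has objective at most
$\sigma/100$. Every feasible point has objective at least
$\frac\sigma{16}|x\mp1|-\sqrt2\sigma/100$. So $|x\mp1|\le0.55$ on the path. Thus $x$
changes by at least $0.9$ while $s$ changes by $\sigma/2$, and the Cauchy--Schwarz
inequality gives the bound.

(iii) By symmetry, the central point at $\alpha=0$ has $x=z=0$ and
$p_+=p_-=\eps/2$. A suitable $\mu>0$ exists because $\eps/2<p_0$, and it does not
depend on $\gamma$. Put $e=p_+-p_-$. In the variables $(e,x,z,p_++p_-)$ the Hessian
of the barrier is diagonal, and its first two entries are $\varrho(\eps/2)/2$ and
$\varrho(1/4)/8$. Call their ratio $R^2$. The constraint $e+\gamma x=\alpha$ gives
$dx/d\alpha=\gamma R^2/(1+\gamma^2R^2)$, whose maximum is $R/2$, at $\gamma=1/R$.
This value of $\gamma$ is at most $\eps$, since $t^2\varrho(t)$ is nonincreasing.
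Finally $\dot\alpha=1/2$.
\end{proof}

By (i), the order $1/\sigma$ in \eqref{eq:energy} is optimal. Letting $\gamma\to0$
with $\sigma$ fixed shows that neither $\int\fro{\dot X}^p$ for $p>2$, nor a
H\"older constant with exponent above $1/2$, has a bound independent of $\A$.
Corollary~\ref{cor:LP} also fails for $d=2$. Indeed, noise with
$\lVert\xi\rVert_\infty\le1/100$ only rescales the disc and shifts $\alpha$, so for
small $\gamma$ the speed is still of order $1/\gamma$ on some subinterval of
$(1/4,3/4)$.

\subsection{Discussion and limitations}

The results need a bound on the trace, and the barrier and the segment must be
chosen before the noise is drawn. The bounds on length and on breakpoints exclude
the ends of the segment, at the cost of a factor $\sqrt{\log(1/\delta)}$. We do not
claim that the powers of $n$, $m$ and $\tau$ are optimal.
Theorem~\ref{thm:count} counts the arcs of the path; it does not bound the cost of
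following an arc numerically.

\section{Conclusion and outlook}\label{sec:conclusion}

For trace-bounded problems with a fixed constraint map we have proved the
following.
\begin{enumerate}[leftmargin=2em]
\item Gaussian noise in the cost bounds the weighted mean-square sensitivity along
any segment whose ends have finite value. A barrier enters the bound only through
the number $\Delta$.
\item For normalised data, Laplace noise in the right-hand side then leaves
polynomially many breakpoints in expectation, away from the ends of a feasible
segment.
\item The exponent $2$ and the order $1/\sigma$ in the first statement are optimal.
\end{enumerate}
It remains open whether the arcs can be followed in smoothed polynomial time, which
would give a simplex-type method for SDP with such a guarantee.

\section{Proof details for Theorem~\ref{thm:energy}}\label{app:energy}

\begin{proof}
\textbf{The value function.}
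The function $V$ is finite on $[0,1]\times\Sym$ and is $O(1+\fro g)$. It is convex
in $s$, and lower semicontinuous in $s$ because $K$ is compact. Hence it is
continuous in $s\in[0,1]$. It is concave and $\sigma$-Lipschitz in $g$, so it is
jointly continuous. By conjugate duality, the superdifferential of $V(s,\cdot)$ at
$g$ is $\sigma$ times the set of minimisers. Using $X^0$ and $X^1$ as feasible
points, and the bound $V\ge\min_Kf-\sigma h(g)$, we get
\begin{equation}\label{eq:defect}
V(0,g)+V(1,g)-2\int_0^1V(s,g)\,ds
\le\Delta+\sigma\inner g{X^0+X^1}+2\sigma h(g).
\end{equation}

\textbf{Smoothing.}
Let $\chi$ be a smooth probability density with compact support in
$(0,1)\times\Sym$. For $k\ge2$ put
\[
V^k(s,g)=\iint V\bigl((1-\tfrac1k)s+\tfrac tk,\ g+\tfrac1kH\bigr)\chi(t,H)\,dt\,dH,
\qquad Z^k=\sigma^{-1}\nabla_gV^k .
\]
The function $V^k$ is smooth on $[0,1]\times\Sym$, convex in $s$ and concave in $g$,
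and each of its derivatives grows at most linearly in $g$. The map $Z^k$ takes
values in $K$. Also $V^k\to V$ pointwise, with a bound $O(1+\fro g)$ that is uniform
in $k$.

\textbf{The energy inequality.}
Write $Z=Z^k$. We have
$\frac12\partial_s^2\fro Z^2=\fro{Z_s}^2+\sigma^{-1}\inner Z{\nabla_gV^k_{ss}}$.
Gaussian integration by parts gives
\[
\E\inner Z{\nabla_gV^k_{ss}}=\E\bigl[V^k_{ss}\,(\inner GZ-\dv_gZ)\bigr],
\]
so \eqref{eq:identity} holds for $V^k$ and $Z$. Since $V^k_{ss}\ge0$, $\dv_gZ\le0$
and $-\inner GZ\le h(G)$,
\[
\E\fro{Z_s}^2\le\frac12\frac{d^2}{ds^2}\E\fro Z^2
+\frac1\sigma\E\bigl[h(G)V^k_{ss}\bigr].
\]
Multiply by $s(1-s)$ and integrate, using
$\int_0^1s(1-s)F''=F(0)+F(1)-2\int_0^1F$ and $\fro Z\le1$. With
$\mathcal I_k(g)=\int_0^1s(1-s)\fro{Z^k_s(s,g)}^2ds$, this gives
\[
\E\,\mathcal I_k(G)\le1+\frac1\sigma\,
\E\Bigl[h(G)\Bigl(V^k(0,G)+V^k(1,G)-2\int_0^1V^k(s,G)\,ds\Bigr)\Bigr].
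\]
Let $\mathcal J=\liminf_k\mathcal I_k$. Fatou's lemma, dominated convergence,
\eqref{eq:defect} and Lemma~\ref{lem:width} yield
\begin{equation}\label{eq:J}
\E\,\mathcal J(G)\le1+\frac{w\Delta}\sigma+2(w^2+1)=B(\Delta).
\end{equation}

\textbf{An optimal path.}
A sequence of paths in $K$ with bounded energy has a subsequence that converges
locally uniformly on $(0,1)$, with derivatives converging weakly in
$L^2_{\mathrm{loc}}$. The energy is lower semicontinuous under this convergence.
So whenever $\mathcal J(g)<\infty$, a subsequence of $Z^k(\cdot,g)$ converges to a
locally absolutely continuous path $X(\cdot,g)$ of energy at most $\mathcal J(g)$.
The inequality $V^k(s,g')\le V^k(s,g)+\sigma\inner{Z^k(s,g)}{g'-g}$ passes to the
limit. Hence $X(s,g)$ is a minimiser for every $s\in(0,1)$.

\textbf{Uniqueness for all $s$.}
For almost every $g$, the concave function $V(s,\cdot)$ is differentiable at $g$ for
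all rational $s$. For such $g$ there is at most one continuous path of minimisers.

Fix $U\in\Sym$. By \eqref{eq:J}, $\mathcal J$ is locally Lebesgue integrable. Fatou's
lemma on bounded sets gives $\liminf_j\mathcal J(g+U/j)<\infty$ for almost every
$g$. Along a subsequence, the paths $X(\cdot,g+U/j)$ then converge locally uniformly
to a continuous path of minimisers for $g$, which must be $X(\cdot,g)$.

Let $Y$ be any minimiser for $(s,g)$. Adding the optimality inequalities for $g$ and
$g+U/j$ gives $\inner U{X(s,g+U/j)-Y}\le0$. Therefore $\inner U{X(s,g)-Y}\le0$.
Letting $U$ run through a basis of $\Sym$ and its negative gives $Y=X(s,g)$. The
exceptional set of $g$ does not depend on $s$. Finally $\mathcal I\le\mathcal J(G)$,
so \eqref{eq:J} proves \eqref{eq:energy}.
\end{proof}

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}

The last sentence of the theorem follows from Proposition~\ref{prop:normal}. If $\A$
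is not surjective, then $\mathbb P(\mathcal E)=0$, so we assume that it is. Put
$\beta=b^0+\xi$, $u=b^1-b^0$ and $C=\bar C+\sigma G$. We identify $\mathcal E$ with
the set of $\beta$ for which $\beta$ and $\beta+u$ lie in the cone $\A(\Sym_+)$.

The boundary of this cone is null. So, almost surely on $\mathcal E$, the whole
segment $\beta+su$, $0\le s\le1$, lies in its interior. There the primal optimum is
attained because the trace is fixed, and the dual solutions are the subgradients of
the finite convex value function. Thus KKT triples exist and are locally bounded.

On the segment, all feasible matrices have trace at most $T=1+|\xi_1|$.
Conditionally on $\beta\in\mathcal E$, Theorem~\ref{thm:energy} applies to $X/T$
with $\varphi=0$ and $\Delta=4$. Hence $X(s)$ is almost surely unique for all
$s\in(0,1)$ and locally absolutely continuous, and its conditional expected energy
is at most $T^2B(4)$.

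\subsection{Breakpoints are changes of rank}

\begin{lemma}\label{lem:rank}
Almost surely on $\mathcal E$, the following holds for all $s_0\in(0,1)$: if
$\rank X(s)$ is constant near $s_0$, then the instance at $s_0$ is regular.
\end{lemma}

\begin{proof}
\textbf{Generic lines.}
Let $\Psi$ be $\Phi$ followed by the orthogonal projection onto $(u,0)^\perp$. The
target of $\Psi$ has one dimension fewer than its domain. Let $\Gamma$ be the fibre
of $\Psi$ that lies over the line $\{(\beta+su,C):s\in\R\}$.

The domain splits into three parts. The set where $\dim\ker W\ge2$ is semialgebraic
of codimension at least two. The set $\mathcal H$ where $\dim\ker W=1$ is an analytic
hypersurface. The rest is a finite union of open sets $\mathcal U$, on each of which
$W$ is nonsingular with a given inertia in every block.

By Lemma~\ref{lem:DK}, $(W,y)\mapsto W_+$ is a submersion from $\mathcal U$ onto the
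manifold of positive semidefinite matrices with the corresponding block ranks. By
Proposition~\ref{prop:normal}, the set of points of $\mathcal U$ where $D\Phi$ is
singular is the preimage of a semialgebraic subset of that manifold. Partition this
subset into finitely many analytic submanifolds \cite{BCR}, and denote their
preimages by $\Sigma$. Each $\Sigma$ is an analytic submanifold, and
\begin{equation}\label{eq:tangent}
\text{every direction in which the derivative of $W_+$ vanishes is tangent to
$\Sigma$.}
\end{equation}

The restrictions of $\Psi$ to $\mathcal H$, to each $\mathcal U$ and to each $\Sigma$
are analytic, and $(\beta,C)$ has a density. By Sard's theorem, almost surely each
of these restrictions is a submersion at its points on $\Gamma$. In particular
$\Gamma$ misses every $\Sigma$ of codimension at least two. Almost surely it also
misses the set $\dim\ker W\ge2$, whose image under the Lipschitz map $\Psi$ is null.

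Now let $\rank X(s)$ be constant near $s_0$. By local boundedness, there are points
of $\Gamma$ with parameters $s_j\to s_0$, $s_j\ne s_0$, that converge to a point
$\zeta_0=(W_0,y_0)\in\Gamma$ with parameter $s_0$.

\textbf{The matrix $W_0$ is nonsingular.}
Otherwise $\zeta_0\in\mathcal H$. Let $\lambda(W)$ be the simple eigenvalue that
vanishes at $W_0$. Near $W_0$, consider the part of the spectral decomposition of $W$
that belongs to $\lambda$ and to the eigenvalues that are positive at $W_0$. It is
analytic in $W$, and it equals $W_+$ where $\lambda\ge0$. So on $\{\lambda\ge0\}$
the map $\Psi$ agrees with an analytic map $\widetilde\Psi$.

The differential of $\widetilde\Psi$ at $\zeta_0$ is bijective on the tangent space
of $\mathcal H=\{\lambda=0\}$. Hence $(\widetilde\Psi,\lambda)$ is a local
diffeomorphism, and $\Gamma$ contains points with $\lambda>0$ arbitrarily close to
$\zeta_0$. They give optimal solutions of rank $\rank X(s_0)+1$ at parameters
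arbitrarily close to $s_0$. Optimal solutions are unique, so this contradicts the
constancy of the rank.

\textbf{The differential $D\Phi(\zeta_0)$ is invertible.}
Now $\zeta_0$ lies in some $\mathcal U$. Near it, $\Gamma$ is an analytic curve
$\zeta(t)=(W(t),y(t))$ with $\zeta(0)=\zeta_0$ and $\zeta'(t)\ne0$, and
$\ker D\Psi=\R\zeta'(t)$ along the curve. Write $\Phi(\zeta(t))=(\beta+s(t)u,C)$.
Then $D\Phi(\zeta(t))$ is invertible exactly when $s'(t)\ne0$. The analytic function
$s(t)$ is not constant, by the choice of $\zeta_0$. So $s'(t)\ne0$ for small
$t\ne0$.

Suppose that $s'(0)=0$. Then $\zeta_0$ lies in some $\Sigma$, which is not a
neighbourhood of $\zeta_0$ and so has codimension one. As $\Psi|_\Sigma$ is a
submersion at $\zeta_0$, the map $D\Psi$ is injective on the tangent space of
$\Sigma$. Thus $\zeta'(0)$ is not tangent to $\Sigma$, and \eqref{eq:tangent} gives
$\frac d{dt}W(t)_+\ne0$ at $t=0$. Since $X(s(t))=W(t)_+$ and $s'(t)=O(t)$, for small
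$t_0>0$ we get
\[
\int_{s((0,t_0))}\fro{\dot X}^2\,ds
=\int_0^{t_0}\frac{\fro{\frac d{dt}W(t)_+}^2}{|s'(t)|}\,dt=\infty .
\]
This contradicts the finiteness of the energy. So $s'(0)\ne0$, and the instance is
regular by Proposition~\ref{prop:normal}.
\end{proof}

\subsection{Motion of the small eigenvalues}

A Lipschitz map between spaces of equal dimension sends null sets to null sets, and
its critical values form a null set by the area formula \cite{EG}. Hence almost
every $(b,C)$ with $b\in\A(\Sym_+)$ is regular, and its matrix $W$ has distinct
eigenvalues $\lambda_i$. At such data let $\dot\lambda_i$ be the derivative of
$\lambda_i$ in the direction $(u,0)$. For $0<\theta\le\infty$ put
\[
F_\theta(b,C)=\sum_{i:\ 0<\lambda_i<\theta}|\dot\lambda_i| .
\]
Set $F_\theta=0$ at all other data. The second condition in \eqref{eq:nondeg} forces
$\rank X\le m$, and $\dot\lambda_i=v_i^\top\dot Xv_i$ when $\lambda_i>0$. Therefore
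\begin{equation}\label{eq:Finf}
F_\infty\le\sqrt r\,\fro{\dot X}.
\end{equation}

\begin{lemma}\label{lem:small}
Let $\ell>0$, and let $\pi\ge0$ be a measurable function with
$\pi(b+\A(Y),C)\ge e^{-\ell\tr Y}\pi(b,C)$ for all $b$, $C$ and $Y\in\Sym_+$. Then,
for $0<\theta<\infty$,
\[
\int F_\theta\,\pi\,db\,dC\le2d\ell\theta\int F_\infty\,\pi\,db\,dC .
\]
\end{lemma}

\begin{proof}
Write $D\Phi$ as a matrix with the columns \eqref{eq:columns}. Let $D_0$ be its
determinant, and let $D_i$ be the determinant obtained when the column of $E_{ii}$ is
replaced by $(u,0)$. The number $\dot\lambda_i$ is the $E_{ii}$-coordinate of
$(D\Phi)^{-1}(u,0)$, so Cramer's rule gives $\dot\lambda_i=D_i/D_0$. By the area
formula and Lemma~\ref{lem:weyl}, there is a constant $c>0$ such that, for
$0<\theta\le\infty$,
\begin{equation}\label{eq:area}
\int F_\theta\,\pi\,db\,dC
=c\sum_{i=1}^n\int\one_{\{0<\lambda_i<\theta,\ D_0\ne0\}}\,
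|D_i\mathcal V|\,(\pi\circ\Phi)\,d\lambda\,dQ\,dy .
\end{equation}

Fix $i$, $Q$, $y$ and nonzero values of $\lambda_k$ for $k\ne i$. Let
$t=\lambda_i$ range over $(0,\infty)$. Only the columns of $E_{ik}$, with $k\ne i$ in
the block of $i$, can depend on $t$, and there are at most $d-1$ of them. Multiplying
such a column by $t-\lambda_k$ gives
\[
\bigl((t-(\lambda_k)_+)\A(E_{ik}),\ -(\lambda_k)_-E_{ik}\bigr),
\]
which is affine in $t$. Up to sign, these factors $t-\lambda_k$ are exactly the
factors of $\mathcal V$ that depend on $t$. Hence $D_0\mathcal V$ and
$P=D_i\mathcal V$ are polynomials in $t$ of degree less than $d$.

If $D_0\mathcal V$ vanishes identically, this half-line contributes nothing to
\eqref{eq:area}, for any $\theta$. Otherwise the condition $D_0\ne0$ removes only
finitely many $t$ and can be dropped.

Increasing $t$ adds a multiple of $\A(v_iv_i^\top)$ to $b$ and leaves $C$ unchanged.
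So $\pi\circ\Phi$, written as $\pi(t)$, satisfies
$\pi(t')\ge e^{-\ell(t'-t)}\pi(t)$ for $t'\ge t$. Lemma~\ref{lem:laguerre} now gives,
for every $t>0$,
\[
|P(t)|\,\pi(t)\le2d\ell\int_t^\infty|P(t')|\,e^{-\ell(t'-t)}\pi(t)\,dt'
\le2d\ell\int_0^\infty|P(t')|\,\pi(t')\,dt' .
\]
Integrate over $t\in(0,\theta)$, then over the remaining variables, and sum over $i$.
\end{proof}

\subsection{Counting}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $J=(\delta,1-\delta)$, and work almost surely on $\mathcal E$. Let $s_0\in J$ be
a breakpoint. By Lemma~\ref{lem:rank} and continuity, some ordered eigenvalue of
$X(s)$ vanishes at $s_0$ and takes positive values in every neighbourhood of $s_0$.
This eigenvalue is locally absolutely continuous. For any fixed neighbourhood and all
small $\theta$, it crosses $(0,\theta)$ there. It then contributes at least $\theta$
to the integral of $F_\theta$, because by Fubini's theorem almost every point of the
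segment is regular with distinct eigenvalues. Taking disjoint neighbourhoods of any
finite set of breakpoints gives
\begin{equation}\label{eq:rice}
N\le\liminf_{\theta\to0}\frac1\theta\int_JF_\theta(\beta+su,C)\,ds .
\end{equation}

Let $p_\beta$ and $p_C$ be the densities of $\beta$ and $C$, and put
\[
\pi(b,C)=p_C(C)\int_J(p_\beta\one_{\mathcal E})(b-su)\,ds .
\]
Then $\int F_\theta\pi=\E[\one_{\mathcal E}\int_JF_\theta(\beta+su,C)\,ds]$. For
$Y\in\Sym_+$ we have $\mathcal E+\A(Y)\subseteq\mathcal E$, and
$\lVert\A(Y)\rVert_1\le m\tr Y$ by \eqref{eq:norm}. So $\pi$ satisfies the hypothesis
of Lemma~\ref{lem:small} with $\ell=m/\tau$. From \eqref{eq:rice}, Fatou's lemma,
Lemma~\ref{lem:small} and \eqref{eq:Finf} we obtain
\[
\E[N\one_{\mathcal E}]\le2d\ell\sqrt r\;
\E\Bigl[\one_{\mathcal E}\int_J\fro{\dot X}\,ds\Bigr].
\]
By Corollary~\ref{cor:holder}, the last expectation is at most
$\E T\cdot\sqrt{2B(4)\log(1/\delta)}$. Since $\E T=1+\tau\le2$, this proves
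\eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:LP}]
Take $J=(1/4,3/4)$ and $M=\E[\one_{\mathcal E}\int_J\fro{\dot X}^2ds]$. Since
$\E T^2\le5$, we have $M\le27B(4)$. For $d=1$, $D\Phi$ depends only on the signs of
the diagonal entries of $W$. The breakpoints therefore cut $J$ into finitely many
pieces on which $X$ is affine. On each piece $S$ is constant, by the first condition
in \eqref{eq:nondeg}.

Suppose that the speed exceeds $L$ on some piece. If that piece is all of $J$, then
$\int_J\fro{\dot X}^2\ge L^2/2$, which has probability at most $2M/L^2$.
Otherwise the piece ends at a breakpoint in $J$. Some entry of $X$ that is positive
on the piece must vanish there, since otherwise the signs of $W$ would persist and
the instance would be regular. So in this case
\[
1\le\liminf_{\theta\to0}\frac1\theta\int_JF_\theta\,\one_{\{\fro{\dot X}>L\}}\,ds .
\]
Lemma~\ref{lem:small} remains true with this indicator on both sides, because for
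$d=1$ the matrix $\dot X$ does not depend on the variable $t$ in its proof. By
\eqref{eq:Finf}, $F_\infty\one_{\{\fro{\dot X}>L\}}\le\sqrt r\,\fro{\dot X}^2/L$.
Hence the second case has probability at most $2\ell\sqrt r\,M/L$. As
$\ell=m/\tau\ge1$ and $L\ge1$, the two probabilities sum to at most
$108\,\ell\sqrt r\,B(4)/L$.
\end{proof}

\end{document}
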